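# Spectral identifiability of high-dimensional elliptical distributions with discrete or nowhere analytic mixing laws

Claude

*Autonomous unpublished manuscript*

**Abstract.** The limiting spectral distribution of a sample covariance matrix from an elliptical population depends on two unknown laws, the population spectrum and the mixing distribution. We determine when it identifies both, assuming that the mixing distribution is nondegenerate and *rough*: it has no positive analytic density on any interval. All discrete laws are rough. Both laws live on $(0,\infty)$, and the population spectrum is otherwise arbitrary. We prove that the pair is determined up to scale, among all pairs with a rough mixing distribution, if and only if no Gaussian population has the same limiting spectral distribution. This condition fails when the ratio $c$ of dimension to sample size is at most one. If the population spectrum has finite variance, it holds for all $c$ above an explicit bound. As an application, we consider identifiable Gaussian scale mixtures with known order and a known bound on the supports. From the eigenvalues alone, we estimate both laws consistently and the mixture parameters at a polynomial rate.

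*AMS 2020 subject classifications:* primary 62H12; secondary 60B20, 46L54.

*Keywords:* Covariance matrix, Elliptical distribution, Free deconvolution, Gaussian scale mixture, Identifiability.

## 1. Introduction

A basic task in high-dimensional statistics is to recover features of a population from the eigenvalues of the sample covariance matrix $\mathbf B_n=n^{-1}\sum_{j=1}^n\mathbf x_j\mathbf x_j^\top$, when the dimension $p$ and the sample size $n$ grow with $c_n=p/n\to c\in(0,\infty)$. We consider independent observations from the elliptical model
$$\mathbf x=\xi\,\boldsymbol\Sigma^{1/2}\mathbf u,\tag{1}$$
where $\mathbf u$ is uniform on the unit sphere of $\mathbb R^p$ and the radius $\xi$ is independent of $\mathbf u$. The limiting spectral distribution (LSD) $F^{c,H,\tilde H}$ of $\mathbf B_n$ depends on the LSD $H$ of $\boldsymbol\Sigma$ and on the mixing distribution $\tilde H$, the limit law of $\xi^2/p$ [12,18].

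Existing methods recover one of these laws when the other is given. The case $\tilde H=\delta_1$, which includes Gaussian data, is treated in [2,11], and the case $H=\delta_1$ in [13]. Zhang, Hu and Li [19] proved a central limit theorem for linear spectral statistics under (1) and used it to estimate a finitely supported $\tilde H$ for general $\boldsymbol\Sigma$. Their estimator needs the moments of $H$, which they obtain from the spatial signs of the observations. This raises the question of whether the spectrum of $\mathbf B_n$ already contains both laws.

The same question arises for a data matrix with unknown row and column covariances. Its LSD has the same form, but spatial signs no longer remove either factor. The confounding of row and column correlations in such data was emphasized in [10].

There is one evident obstruction: the LSD of a mixture may coincide with that of a Gaussian population having a different covariance matrix. In this paper, we show that for rough mixing distributions this is the only obstruction. **If the LSD shows that the population is not Gaussian, then it determines the entire mixing distribution and the entire population spectrum.** No parametric form, smoothness or moment condition is imposed on $H$. We also give an explicit sufficient condition on $c$, and a family of examples for which this condition gives the exact threshold.

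In free probability, this is a blind deconvolution problem. Deconvolution with one factor known is developed in [1]. The closest work on the blind problem appears to be that of Ying, who gave numerical methods for sparse spectra under an unknown noise level [16] and for factors in one-parameter sparse families [17]. Indecomposable laws and the existence of factorizations are studied in [6,9], and [5] shows that factorizations are far from unique in general. Our condition on $\tilde H$ is suggested by the fact that free convolution produces analytic densities [3]. The proof continues an identity between four inverse transforms along a Riemann surface, and shows that the rough factors cannot stop this continuation.

Section 2 states the identifiability results, and Section 3 applies them to estimation. The proofs are in Section 4, with four elementary lemmas placed in the Appendix.

## 2. Identifiability from the LSD in elliptical distributions

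### 2.1. Preliminary

A *law* is a probability measure on $[0,\infty)$ other than $\delta_0$. For a finite measure $\nu$ on $[0,\infty)$ with $|\nu|\triangleq\nu((0,\infty))>0$, put
$$\Phi_\nu(x)=\int\frac{t}{t-x}\,d\nu(t),\qquad x\in\mathbb C\setminus[0,\infty).$$
This function maps the upper half-plane $\mathbb C^+$ into itself. It also maps $(-\infty,0)$ onto $(0,|\nu|)$ with positive derivative, and we denote the inverse by $x_\nu$. The values of $x_\nu$ near $0$ determine $\nu$ on $(0,\infty)$. Dilating $\nu$ by a constant multiplies $x_\nu$ by that constant. We write $c\nu$ for $\nu$ with its mass multiplied by $c$, so that $x_{c\nu}(w)=x_\nu(w/c)$, and we set
$$x_0(w)\triangleq x_{\delta_1}(w)=1-1/w .$$
The free multiplicative convolution of two laws is the law satisfying $x_{\mu\boxtimes\mu'}=x_\mu x_{\mu'}/x_0$ near $0$, and $|\mu\boxtimes\mu'|=\min\{|\mu|,|\mu'|\}$ [4].

Suppose that $c_n\to c$, that the empirical spectral distribution (ESD) $H_p$ of $\boldsymbol\Sigma$ tends to $H$, and that the law of $\xi^2/p$ tends to $\tilde H$. Then the ESD of $\mathbf B_n$ converges almost surely to the law $F=F^{c,H,\tilde H}$ characterized by
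$$x_{cF}(w)=-w\,x_{cH}(w)\,x_{\tilde H}(w),\qquad 0<w<|cF|=\min\{|cH|,|\tilde H|\};\tag{2}$$
see [18] and [19, Theorem 1]. Formula (2) is system (5) of [19] at $z<0$, written with $w=1+z\underline m(z)$, $s_1=-1/x_{\tilde H}$ and $s_2=-1/x_{cH}$. The same LSD arises for $n^{-1}\boldsymbol\Sigma^{1/2}\mathbf Z\mathbf T\mathbf Z^\top\boldsymbol\Sigma^{1/2}$, where $\mathbf Z$ is standard Gaussian and $\mathbf T$ has LSD $\tilde H$. Theorems 1–3 therefore apply to that model too.

For fixed $c$, we use three terms.

- $F$ is a *Marčenko–Pastur (MP) law* if $F=F^{c,G,\delta_1}$ for some law $G$. These are the LSDs of Gaussian populations.
- A measure is *rough* if there is no nonempty open interval on which it is absolutely continuous with a strictly positive real-analytic density. Discrete laws, singular laws and laws with smooth but nowhere analytic densities are rough.
- $(H,\tilde H)$ is *identifiable* if, whenever $F^{c,H',\tilde H'}=F^{c,H,\tilde H}$ for an arbitrary law $H'$ and a rough law $\tilde H'$, the laws $H'$ and $\tilde H'$ are dilations of $H$ and $\tilde H$ by reciprocal constants.

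### 2.2. Main results

We work under two assumptions.

**A1** $H$ is a law on $(0,\infty)$.

**A2** $\tilde H$ is a rough law on $(0,\infty)$ and is not a point mass.

**Theorem 1.** *Suppose that A1–A2 hold, and let $c\in(0,\infty)$. Then $(H,\tilde H)$ is identifiable if and only if $F^{c,H,\tilde H}$ is not an MP law.*

The next theorem shows when each alternative occurs. Let $\sigma^2(G)$ denote the variance of $G$, and let
$$\rho=\Big(\int t\,d\tilde H(t)\int t^{-1}d\tilde H(t)\Big)^{-1}\in[0,1)$$
be the ratio of the harmonic mean of $\tilde H$ to its arithmetic mean.

**Theorem 2.** *Suppose that A1–A2 hold.*

(i) *If $c\le1$, then $F^{c,H,\tilde H}$ is an MP law.*

(ii) *Let $c>1$, let $H$ have mean one and finite variance, and let $\gamma>0$ solve $c\int t(t+\gamma)^{-1}dH(t)=1$. Then $(H,\tilde H)$ is identifiable if*
$$c>1+\sigma^2(H)+\gamma\rho .\tag{3}$$
*In particular, it is identifiable if $c>1+\sigma^2(H)/(1-\rho)$.*

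(iii) *Let $0<a<b<1<c$. Let $H$ be the Wachter law given by $x_H(w)=x_0(w)(1-bw)/(1-aw)$. Let $\tilde H$ be the $k$-point Gauss quadrature of the standard MP distribution with mean one and variance $a/c$. For all large $k$, condition (3) holds if $c>b/a$, and $(H,\tilde H)$ is not identifiable if $c<b/a$.*

At $c=1$, uniqueness is restored when the rough factor has the larger variance.

**Theorem 3.** *Let $H,\tilde H,H',\tilde H'$ be laws on $(0,\infty)$ with mean one and finite variance, and suppose that $H\boxtimes\tilde H=H'\boxtimes\tilde H'$. If $\tilde H$ and $\tilde H'$ are rough and distinct, then*
$$\sigma^2(\tilde H)\le\sigma^2(H'),\qquad\sigma^2(\tilde H')\le\sigma^2(H).$$
*Hence a law has at most one such factorization with $\tilde H$ rough and $\sigma^2(\tilde H)>\sigma^2(H)$.*

The last inequality must be strict, since two rough factors of equal variance can be exchanged.

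**Remark 1.** By (2), the restrictions of $cF^{c,H,\tilde H}$ and $F^{1/c,\tilde H,H}$ to $(0,\infty)$ agree up to dilation, so the roles of the two laws can be exchanged. Let $H$ be a rough nondegenerate law on $(0,\infty)$, and let $\tilde H$ be any law on $(0,\infty)$, for instance that of a multivariate $t$ population. Then the LSD determines both laws up to scale, among pairs with a rough population spectrum, if and only if it is not the LSD of a spherical population.

**Remark 2.** Some restriction on the competing law $\tilde H'$ is necessary. By Remark 1 and Theorem 2(i), for $c\ge1$ every LSD above equals $F^{c,\delta_1,\tilde H'}$ for some $\tilde H'$.

As an example, take $\boldsymbol\Sigma=\mathbf I_p$. Every $\tilde H$ satisfying A2 is then identifiable exactly when $c>1$. In Models 4–6 of [19] we have $\sigma^2(H)=0.04$ and $\rho<0.68$, so these models are identifiable for all $c\ge1.125$.

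## 3. Application to estimation in a Gaussian scale mixture

We add the following sampling assumptions, in which $L$ is a known constant.

**A3** $c_n=p/n\to c$.

**A4** $\operatorname{tr}\boldsymbol\Sigma=p$, $\|\boldsymbol\Sigma\|\le L$, and $H_p\to H$ weakly.

**A5** $\xi=\eta\kappa$, where $\eta^2\sim\tilde H$ has mean one and $\eta^2\le L$. Either $\kappa^2=p$, or $\kappa^2$ is an independent $\chi_p^2$ variable.

The second choice of $\kappa$ gives a Gaussian scale mixture. Let $\hat F_n$ be the ESD of $p\mathbf B_n/\operatorname{tr}\mathbf B_n$, which does not depend on the overall scale of the data. With $m_F$ denoting the Stieltjes transform of $F$, put
$$d(F,F')=\sup_{-2\le z\le-1}|m_F(z)-m_{F'}(z)|.$$
Let $\mathcal P$ be the set of mean-one laws on $[0,L]$, and let $\mathcal K\subset\mathcal P$ be a weakly closed set of rough laws containing $\tilde H$. Our estimator is any minimizer
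$$(G_n,\tilde G_n)\in\operatorname*{argmin}_{(G,\tilde G)\in\mathcal P\times\mathcal K}d\big(\hat F_n,F^{c_n,G,\tilde G}\big).$$

**Theorem 4.** *Suppose that A1–A5 hold and that $F^{c,H,\tilde H}$ is not an MP law.*

(i) *Almost surely, $G_n\to H$ and $\tilde G_n\to\tilde H$ weakly.*

(ii) *Suppose that $\tilde H$ has exactly $k$ atoms and that $\mathcal K$ consists of the laws in $\mathcal P$ with at most $k$ atoms. Let $\boldsymbol\theta$ and $\hat{\boldsymbol\theta}$ list the ordered atoms and the weights of $\tilde H$ and $\tilde G_n$. Then $\|\hat{\boldsymbol\theta}-\boldsymbol\theta\|=O_P(n^{-\beta})$ for some $\beta>0$.*

Thus a polynomial rate holds at every identifiable finite mixture, although $H$ is an infinite-dimensional nuisance parameter. The exponent depends on the model, and we do not determine its best value.

## 4. Technical details

Let $c\ge1$, let $H,\tilde H$ be laws on $(0,\infty)$, and suppose that $F^{c,H',\tilde H'}=F^{c,H,\tilde H}=F$. Put
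$$(\nu_1,\nu_2,\nu_3,\nu_4)=(\tilde H,cH,\tilde H',cH'),\qquad \Phi_i=\Phi_{\nu_i},\quad x_i=x_{\nu_i},\quad M=|\nu_4|.$$
By (2), we have $|\nu_1|=|\nu_3|=1\le M\le c=|\nu_2|$ and
$$x_1x_2=x_3x_4\quad\text{on }(0,1).\tag{4}$$

We use logarithmic coordinates. Let $S=\{u:0<\Im u<\pi\}$ and define $\Psi_i:S\to\mathbb C^+$ by $\Psi_i(u)=\Phi_i(e^u)$. For $0<\varepsilon<\pi$, dominated convergence shows that $\Phi_i$ extends continuously to the compact sector $\{\varepsilon\le\arg x\le\pi\}\cup\{0,\infty\}$. On this sector it is real only on $[-\infty,0]$, where it is injective. This gives two properties.

**(P1)** For compact $K\subset\mathbb C^+$, the set $\{u\in S:\Im u\ge\varepsilon,\ \Psi_i(u)\in K\}$ is compact.

**(P2)** Let $w_0\in(0,|\nu_i|)$. For $w\in\mathbb C^+$ close to $w_0$, the only solution of $\Psi_i(u)=w$ with $\Im u\ge\varepsilon$ is $\log x_i(w)$. We call it the *principal* solution. Its imaginary part tends to $\pi$ as $w\to w_0$.

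A *branch* is a tuple of holomorphic $S$-valued functions $u_i(w)$ on a disc with $\Psi_i(u_i(w))=w$. Its image lies in one irreducible component of the analytic curve on which the $\Psi_i(u_i)$ all agree. The normalization of that component is called the *surface generated* by the branch. It is a connected Riemann surface, and its coordinate map $(u_i)$ is proper and injective outside a discrete set [8]. Holomorphic identities satisfied by the branch hold on the whole surface. On it we write $w=\Psi_i(u_i)$ and $x_i=e^{u_i}$; these functions are nonconstant. A sequence *escapes* a space if it eventually leaves every compact subset.

Let $X$ be the surface generated by the principal branch $(u_1,u_2,u_3,u_4)$, and let $Z$ be the surface generated by $(u_2,u_4)$. Let $\Pi:X\to Z$ be the natural projection. By (4),
$$u_1+u_2=u_3+u_4\quad\text{on }X.\tag{5}$$
The theorems rest on the following lemma.

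**Lemma 1.**

(i) *If $\nu_1,\nu_3$ are rough and $x_1/x_3$ is not constant, then $\Pi$ is biholomorphic.*

(ii) *If $\Pi$ is biholomorphic, then $F$ is an MP law.*

(iii) *If $\Pi$ is biholomorphic and $\gamma'=-x_4(1-)$, then $(x_4+\gamma')/x_1$ is nonincreasing on $(0,1)$.*

We first deduce Theorems 1–3 and then prove the lemma.

**Proof of Theorem 2(i).** This is a standard use of free compression. For a law $\mu$ and $0<a\le|\mu|$, define the law $\mu_{[a]}$ by
$$\mu\boxtimes\{(1-a)\delta_0+a\delta_1\}=(1-a)\delta_0+a\mu_{[a]}.$$
Then $x_{a\mu_{[a]}}(w)=x_\mu(w)(a-w)/(1-w)$. For $c\le1$, the law $G=H\boxtimes\tilde H_{[c]}$ therefore satisfies $x_{cG}\,x_0=x_{cH}\,x_{\tilde H}$. By (2), $F^{c,G,\delta_1}=F^{c,H,\tilde H}$. □

**Proof of Theorem 1.** If $F$ is an MP law, the pair is not identifiable, because $\delta_1$ is rough and $\tilde H$ is not a point mass. If $F$ is not an MP law, then $c>1$ by Theorem 2(i). For any competing pair with $\tilde H'$ rough, Lemma 1(i)–(ii) forces $x_1/x_3$ to be constant. By (4), $x_2/x_4$ is the reciprocal constant. □

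**Proof of Theorem 2(ii)–(iii).** For (ii), suppose that $F$ is an MP law, and take $\tilde H'=\delta_1$. Then $x_4=x_1x_2/x_0$, and $x_1/x_0$ is not constant. By Lemma 1(i) and (iii), the function $x_2/x_0+\gamma'/x_1$ is nonincreasing on $(0,1)$.

We have $x_2(1)=-\gamma$ and $1-w=-x_1\int(t-x_1)^{-1}d\tilde H$. Letting $w\uparrow1$ gives $\gamma'=\gamma/\int t^{-1}d\tilde H$. As $w\downarrow0$,
$$x_2(w)=-\frac cw+1+\sigma^2(H)+o(1),\qquad -wx_1(w)\to\int t\,d\tilde H\in(0,\infty].\tag{6}$$
Hence
$$\frac{x_2}{x_0}+\frac{\gamma'}{x_1}=c+\{c-1-\sigma^2(H)-\gamma\rho\}\,w+o(w),$$
which contradicts (3). Theorem 1 now gives identifiability. The last assertion of (ii) follows because $\gamma\le c-1$ by Jensen's inequality.

For (iii), note that $H=\mu_{[a]}$ with $\mu=(1-a/b)\delta_0+(a/b)\delta_{b/a}$, so $H$ is a law on $(0,\infty)$. It has mean one, and
$$\sigma^2(H)=b-a,\qquad\gamma=(c-1)\frac{1-b/c}{1-a/c}.$$
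As $k\to\infty$, $\rho\to1-a/c$. The right side of (3) thus tends to $c-a+b/c$, which is less than $c$ when $c>b/a$.

Now let $c<b/a$. The standard MP distribution with variance $a/c$ has inverse transform $x_0(w)(1-aw/c)$. This maps $|w|<\sqrt{c/a}$ conformally onto the complement of the support in the Riemann sphere. The quadratures lie in that support, have mean one and converge weakly. By Rouché's theorem, their inverse transforms extend to any smaller disc for large $k$, and $x_{\tilde H}(w)/x_0(w)\to1-aw/c$ uniformly there. Therefore
$$y_k(w)\triangleq x_H(w)\,\frac{x_{\tilde H}(cw)}{x_0(cw)}=x_0(w)(1-bw)+e_k(w),$$
where $e_k(1)=0$ and $e_k\to0$ uniformly on $|w|\le r$ for each $r<(ac)^{-1/2}$. Since $(ac)^{-1/2}>b^{-1/2}$, Lemma 7 gives $y_k=x_G$ for some law $G$. By (2), $F^{c,H,\tilde H}=F^{c,G,\delta_1}$. □

**Proof of Theorem 3.** Take $c=1$, so that $\gamma'=0$. The ratio $x_1/x_3$ is not constant, because $\tilde H\ne\tilde H'$ have the same mean. By Lemma 1, $x_4/x_1$ is nonincreasing. Expanding as in (6),
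$$x_4/x_1=1+\{\sigma^2(\tilde H)-\sigma^2(H')\}w+o(w).$$
This proves the first inequality, and the second follows by symmetry. □

Two further lemmas are needed for Lemma 1(i). In the first, the four measures and the branch are arbitrary.

**Lemma 2.** *Let $X$ be generated by any branch satisfying (5).*

(i) *If $\nu_1,\nu_3$ are rough and $u_1-u_3$ is not constant, then $\Pi:X\to Z$ is proper. Hence so is $(u_2,u_4):X\to S^2$.*

(ii) *If all four measures are rough and neither $u_1-u_3$ nor $u_1-u_4$ is constant, then each $u_i:X\to S$ is proper.*

**Proof.** The function $h=u_4-u_2$ is holomorphic on $Z$. It is nonconstant, because $h\circ\Pi=u_1-u_3$.

*Step 1: the maps $(\Pi,u_1)$ and $(\Pi,u_3)$ from $X$ to $Z\times S$ are proper.* By symmetry, it suffices to treat the first. Let $\Pi(P_n)\to\zeta_0\in Z$ and $u_1(P_n)\to a\in S$. Then $u_3(P_n)\to b\triangleq a-h(\zeta_0)$. If $\Im b>0$, then $b\in S$ by (P1), so $(P_n)$ has a convergent subsequence.

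Suppose that $b$ is real. Near $(\zeta_0,a)$, the curve $\{(\zeta,u):\Psi_1(u)=w(\zeta)\}$ is a finite union of parametrized discs meeting only at that point. The points $(\Pi(P_n),u_1(P_n))$ differ from $(\zeta_0,a)$, since $u_3(P_n)\ne b$. Along a subsequence they lie on one disc $s\mapsto(\zeta(s),a(s))$, at parameters $s_n\to0$. Put $v(s)=a(s)-h(\zeta(s))$. By the open mapping theorem, $\Psi_3(v(s))=w(\zeta(s))$ near each $s_n$. As $v(0)=b$ is real and $w(\zeta_0)\in\mathbb C^+$, Lemma 4 contradicts the roughness of $\nu_3$.

Now let $E\subset Z$ be the closed set of limits of $\Pi(P_n)$ along escaping sequences. The map $\Pi$ is proper over $Z\setminus E$, so we must show that $E$ is empty. By Step 1 and (P1),
$$\Im u_1(P_n)\to0\ \text{ and }\ \Im u_3(P_n)\to0\quad\text{if $P_n$ escapes and $\Pi(P_n)$ converges in $Z$.}\tag{7}$$
In particular, $E\subset\Gamma\triangleq\{\Im h=0\}$.

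*Step 2: $E$ contains no arc of $\Gamma$.* Otherwise there is a disc $\Delta\subset Z$, with $h$ as coordinate, whose real diameter $I$ lies in $E$. Over each open half-disc, $\Pi$ is proper and has a finite degree, possibly zero. Since $\Pi$ is open, the number of preimages of a point of $I$, counted with multiplicity, is bounded.

Recenter $\Delta$ at a point of $I$ where this number is maximal, and shrink it. The preimages of the center then have disjoint neighborhoods mapped properly onto $\Delta$. Their union $W_0$ is open and closed in $\Pi^{-1}(\Delta)$, and by maximality it contains all preimages of $I$. Since $I\subset E$, the set $\Pi^{-1}(\Delta)\setminus W_0$ is nonempty. Its part $W$ over one of the half-discs, say $\Delta^+$, is therefore a proper cover of some degree $N\ge1$.

A sequence in $W$ whose projections tend to a point of $I$ must escape, so $\Im u_1\to0$ along it by (7). Consider the elementary symmetric functions of the $N$ values of $\sin u_1$ on the fibers of $W$. They are holomorphic on $\Delta^+$, and their imaginary parts tend to zero on $I$. By Schwarz reflection they extend to $\Delta$. Thus $\sin u_1$ is a root of a monic polynomial whose coefficients are holomorphic on $\Delta$.

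Avoiding a discrete set, choose a smaller disc $\Delta'$ centered on $I$ on which all roots are holomorphic and the nonconstant roots omit $\pm1$. On a component of $W\cap\Pi^{-1}(\Delta')$ we then have $u_1=v\circ\Pi$, with $v$ holomorphic on all of $\Delta'$. This component covers $\Delta'\cap\Delta^+$. Hence $\Psi_1\circ v=w$ there, and $v$ is real on $I\cap\Delta'$. Lemma 4 contradicts the roughness of $\nu_1$.

*Step 3: $E$ is empty.* Let $\zeta_0\in E$. Near $\zeta_0$, the set $\Gamma$ consists of finitely many arcs issuing from $\zeta_0$, and each contains points outside $E$ by Step 2. Joining such points, we obtain a relatively compact Jordan domain $\Delta\ni\zeta_0$ whose boundary avoids $E$. The set $\Pi^{-1}(\partial\Delta)$ is compact, so $u_1$ maps it into a closed rectangle $R\subset S$.

The set
$$u_1(\Pi^{-1}(\overline\Delta))\setminus R=u_1(\Pi^{-1}(\Delta))\setminus R$$
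is open, and it is closed in $S\setminus R$ by Step 1. It is not all of $S\setminus R$: that would contradict (P1), since $\Psi_1$ maps it into the compact set $w(\overline\Delta)$. As $S\setminus R$ is connected, the set is empty. By Step 1, $\Pi^{-1}(\overline\Delta)$ is then compact, contradicting $\zeta_0\in E$. This proves (i).

For (ii), part (i) and the symmetries of (5) show that $(u_i,u_j)$ is proper for all $i\in\{1,2\}$ and $j\in\{3,4\}$. Suppose that $u_1(P_n)$ stays in a compact set. Since $\Im u_3+\Im u_4>\Im u_1$, property (P1) shows that $u_3$ or $u_4$ stays in a compact set along a subsequence. Hence $(P_n)$ has a convergent subsequence. The other coordinates are treated in the same way. □

**Lemma 3.** *Let $\nu_1,\nu_3$ be rough laws on $(0,\infty)$. Suppose that the surface generated by their principal branch contains two distinct branches $(u_1,u_3)$ and $(u_1^*,u_3^*)$ over the same disc, with $u_1-u_3=u_1^*-u_3^*$. Then $x_1/x_3$ is constant.*

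**Proof.** Suppose that it is not. The difference $u_1^*-u_1=u_3^*-u_3$ is not identically zero. Nor is it a constant $b\ne0$. Otherwise $\Psi_1(u+b)=\Psi_1(u)$ on $S\cap(S-b)$, where we may take $0\le\Im b<\pi$. For real $b$ this contradicts (P1), and for $\Im b>0$ it contradicts roughness by Lemma 4.

Let $X'$ be generated by $(u_1,u_3^*,u_3,u_1^*)$, with measures $(\nu_1,\nu_3,\nu_3,\nu_1)$. This branch satisfies (5). By Lemma 2(ii), $u_1$ and $u_3$ are proper maps from $X'$ onto $S$.

For $w\in\mathbb C^+$ near $1/2$, property (P2) shows that principal solutions have imaginary part greater than $2$, and all other solutions have imaginary part less than $1$. Suppose that at a point of $X'$ over such a $w$, exactly one of $u_1,u_3$ is principal, say $u_1$. Then $\Im u_1^*>\Im(u_1-u_3)>1$, so $u_1^*=u_1$ at that point. This happens only on a discrete set. Thus, for all but countably many such $w$, $u_1$ is principal exactly when $u_3$ is.

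Averaging $u_3$ over the fibers of $u_1$ gives a holomorphic map $\varphi:S\to S$. We have $u_3=\varphi(u_1)$ at uncountably many points of $X'$, and hence everywhere. Likewise $u_1$ is a holomorphic function of $u_3$. So $\varphi$ is an automorphism of $S$ that carries principal solutions to principal solutions.

In the variable $x=e^u$, it is a Möbius map. It fixes $\infty$, because $x_1(w)$ and $x_3(w)$ both tend to $-\infty$ as $w\downarrow0$. Therefore $x_3=ax_1+b$ on the principal branch, and so on both given branches. Since $x_3/x_1=x_3^*/x_1^*$ and $x_1\ne x_1^*$, we get $b=0$, a contradiction. □

**Proof of (i) in Lemma 1.** By Lemma 2(i), $\Pi$ is a finite branched cover of $Z$. If its degree exceeded one, there would be two distinct branches of $X$ with the same $(u_2,u_4)$. By (5) they would have the same $u_1-u_3$, which Lemma 3 excludes. □

For the remaining parts, identify $X$ with $Z$. The principal branch $(u_2,u_4)$ is defined on the upper half of a neighborhood of $(0,M)$. We call the corresponding part of $X$ the *principal sheet*. Near $(0,1)$, all four coordinates on this sheet are principal. We use the following property.

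**(P3)** If $P_n$ escapes $X$ with $\Im u_2,\Im u_4\ge\varepsilon$, then along a subsequence either $x_4$ tends to $0$ or $\infty$, or $P_n$ lies on the principal sheet and $w\to w_0\in(0,M)$.

To see this, let $x_4$ converge in the compact sector. A limit in $\mathbb C^+$ is excluded by (P1) and the properness of $(u_2,u_4)$. A limit in $(-\infty,0)$ gives the second alternative by (P2), because $M\le|\nu_2|$.

**Proof of (ii) in Lemma 1.** We show that $x_1x_2/x_0$ is the inverse transform of a measure.

For $i=1,3$, the function $1-1/\Phi_i$ maps $\mathbb C^+$ into itself and is negative on $(-\infty,0)$. By the minimum principle, its argument is at least $\arg x$. With $u_0=\log(1-1/w)\in S$, this says that $\Im u_1,\Im u_3\le\Im u_0$ on $X$. Put
$$v=u_1+u_2-u_0=u_3+u_4-u_0,\qquad y=e^v.$$
Then
$$\Im v\le\min\{\Im u_2,\Im u_4\}.\tag{8}$$

On the principal sheet, $q=u_0-u_3$ satisfies $0\le\Im q\le\Im u_0<\pi$. Its imaginary part tends to zero on $(0,1)$, where both arguments tend to $\pi$. It also tends to zero on $(1,M)$, where $\Im u_0\to0$. If $M>1$, boundedness gives the same limit at $w=1$. By reflection, $q$ extends across $(0,M)$, where it is real and nondecreasing. Consequently $y=x_4e^{-q}$ is an increasing analytic diffeomorphism from $(0,M)$ onto $(-\infty,0)$.

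Let $X^+=\{\Im v>0\}$. We claim that $y:X^+\to\mathbb C^+$ is biholomorphic. By (8) and (P3), a sequence escaping $X^+$ has a subsequence of one of three types:

(a) $\Im v\to0$;

(b) it lies on the principal sheet and $w\to w_0\in(0,M)$;

(c) $x_4\to0$ or $x_4\to\infty$.

Choose a nonzero continuous function $f\ge0$ with compact support in $(0,M)$. Transport it to $(-\infty,0)$ by the two diffeomorphisms $y$ and $x_4$, and extend by zero to $\mathbb R$. Let $A$ and $B$ be the respective Poisson integrals. They are positive on $\mathbb C^+$, continuous on its closure in the sphere, and zero on $[0,\infty]$.

The bounded harmonic function $A(y)-B(x_4)$ has nonpositive upper limit in cases (a) and (b). By Lemma 5,
$$A(y)\le B(x_4)\quad\text{on }X^+.$$
Hence $A(y)\to0$ in case (c) as well as in case (a). In all three cases $y$ escapes $\mathbb C^+$, so $y$ is proper.

To find its degree, take $w_*$ with $f(w_*)>0$. If $y(P_n)\to y(w_*)$, then $A(y(P_n))\to f(w_*)>0$. So only case (b) can occur, and $w_0=w_*$. Since $y$ is injective near $w_*$ on the principal sheet, the degree is one. This proves the claim.

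The function $w\circ y^{-1}$ therefore maps $\mathbb C^+$ into itself. It extends analytically across $(-\infty,0)$ and maps that half-line increasingly onto $(0,M)$. By Lemma 6, it equals $\Phi_\nu$ for a measure $\nu$ on $(0,\infty)$ of mass $M\le c$. The law $G=\nu/c+(1-M/c)\delta_0$ satisfies $x_{cG}\,x_0=x_1x_2$. By (2), $F=F^{c,G,\delta_1}$. □

**Proof of (iii) in Lemma 1.** The function $g=\arg(x_4+\gamma')-\arg x_1$ is bounded and harmonic on $X$. Since $\gamma'\ge0$, (5) gives
$$g\le\Im(u_4-u_1)=\Im(u_2-u_3)\le\min\{\Im u_2,\Im u_4\}.$$
On the principal sheet, $g\to0$ as $w\to w_0\in(0,1)$. If $w_0\in(1,M)$, then $x_4(w_0)+\gamma'>0$ and $\limsup g\le0$. By (P3), an escaping sequence with $\inf g>0$ therefore has a subsequence along which $x_4$ tends to $0$, $-\gamma'$ or $\infty$. Lemma 5 gives $g\le0$.

Thus $\log\{(x_4+\gamma')/x_1\}$ is real on $(0,1)$ and has nonpositive imaginary part just above it. Its derivative on $(0,1)$ is therefore nonpositive. □

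**Proof of Theorem 4.** By (2), the LSD depends continuously on $(c,G,\tilde G)\in(0,\infty)\times\mathcal P^2$. Since $\mathcal P\times\mathcal K$ is compact, minimizers exist. Put $\delta_n=d(\hat F_n,F^{c_n,H_p,\tilde H})$. The pair $(H_p,\tilde H)$ is admissible, so
$$d\big(F^{c_n,G_n,\tilde G_n},F^{c_n,H_p,\tilde H}\big)\le2\delta_n.\tag{9}$$
The quantity $p^{-1}\operatorname{tr}\mathbf B_n$ is an average of $n$ independent variables with mean one and bounded fourth moments. It is therefore $1+O_P(n^{-1/2})$ and tends to one almost surely. Hence $\delta_n\to0$ almost surely. Every limit point of $(G_n,\tilde G_n)$ then has LSD $F$, a rough second component, and means equal to one. Theorem 1 proves (i).

For (ii), we use the two-constants theorem [14] in the following form. If a function is holomorphic and bounded by a fixed constant along a finite chain of discs, and is $O(\delta)$ on a segment in the first disc, then it is $O(\delta^\alpha)$ on slightly smaller discs. The exponent $\alpha>0$ depends only on the geometry.

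When $\kappa^2=p$, Lemma 1 of [19] shows that the Stieltjes transforms of the ESD of $\mathbf B_n$ and of $F^{c_n,H_p,\tilde H}$ differ by $O_P(n^{-1/2})$, uniformly on a horizontal segment in $\mathbb C^+$. The chi-squared factors and the trace normalization multiply all eigenvalues by $1+O_P(\sqrt{\log n/n})$, uniformly. Thus $\delta_n=O_P(n^{-\alpha_0})$ for some $\alpha_0>0$. It remains to bound $\|\hat{\boldsymbol\theta}-\boldsymbol\theta\|$ by a power of $\delta_n$.

The rational function $\Phi_1=\Phi_{\tilde H}$ maps $\mathbb C^+$ properly onto itself. Remove from $\mathbb C^+$ the critical points of $\Phi_2=\Phi_{cH}$ and the $\Phi_2$-preimages of the critical values of $\Phi_1$. These form a discrete set, and the germ $x_1\circ\Phi_2$ continues along every path in the remaining domain.

If this continuation were single-valued, it would extend to a holomorphic self-map of $\mathbb C^+$. For the quadruple $(\nu_1,\nu_2,\nu_1,\nu_2)$, the surface $X$ would then be a graph over $Z$, and Lemma 1(ii) would make $F$ an MP law. Consequently, there is a loop in the $w$-plane along which $x_2$ returns to itself while $x_1$ changes to another branch.

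For a parameter $\boldsymbol\vartheta$ near $\boldsymbol\theta$, let $x_{\boldsymbol\vartheta}$ be the inverse transform of the corresponding $k$-point law in $\mathcal P$. Let $x^*_{\boldsymbol\vartheta}$ be its continuation along the loop. By (i), $\hat{\boldsymbol\theta}\to\boldsymbol\theta$, and both $\Phi_{c_nG_n}$ and $\Phi_{c_nH_p}$ tend to $\Phi_2$ locally uniformly. By Rouché's theorem, for large $n$ their inverses also continue along the loop and return to themselves. The function
$$\frac{x_{\hat{\boldsymbol\theta}}\;x_{c_nG_n}}{x_{\boldsymbol\theta}\;x_{c_nH_p}}-1$$
is thus uniformly bounded along a fixed chain of discs that starts on $\Phi_{cF}((-2,-1))$ and covers the loop. By (2), (9) and $\Phi_{cF}'>0$, it is $O(\delta_n)$ on a real segment in the first disc. It is therefore $O(\delta_n^\alpha)$ both before and after the loop.

Taking the quotient of the two ratios cancels the population spectra. On a fixed disc $\Delta$, we obtain
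$$Q(\hat{\boldsymbol\theta})=O(\delta_n^{2\alpha}),\qquad Q(\boldsymbol\vartheta)\triangleq\int_\Delta\Big|\frac{x^*_{\boldsymbol\vartheta}(w)}{x_{\boldsymbol\vartheta}(w)}-\frac{x^*_{\boldsymbol\theta}(w)}{x_{\boldsymbol\theta}(w)}\Big|^2d^2w.$$
The function $Q$ is real-analytic near $\boldsymbol\theta$ on the manifold of mean-one $k$-point laws. If $Q(\boldsymbol\vartheta)=0$, Lemma 3 shows that $x_{\boldsymbol\vartheta}/x_{\boldsymbol\theta}$ is constant, so $\boldsymbol\vartheta=\boldsymbol\theta$. At an isolated zero of a real-analytic function, the Łojasiewicz inequality [7] gives $\|\boldsymbol\vartheta-\boldsymbol\theta\|^N\le CQ(\boldsymbol\vartheta)$ locally, for some $C,N>0$. This proves (ii). □

## Appendix

**Lemma 4.** *Let $\Psi(u)=\Phi_\nu(e^u)$ on $S$. Let $v,\omega$ be holomorphic near $0$, with $v(0)\in\mathbb R$ and $\omega(0)\in\mathbb C^+$. Suppose that $s_n\to0$, $v(s_n)\in S$, and $\Psi\circ v=\omega$ near each $s_n$. Then $\nu$ is not rough.*

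**Proof.** The function $v$ is nonconstant, so in a suitable coordinate $v(s)=v(0)+s^m$. Some $s_n$ lies in one of the small sectors that $v$ maps conformally onto an upper half-disc centered at $v(0)$. By the identity theorem, $\Psi(u)=\omega((u-v(0))^{1/m})$ on that half-disc. Hence $\Psi$ extends holomorphically, with values in $\mathbb C^+$, across nearby real points other than $v(0)$. By Stieltjes inversion, $\nu$ has the positive analytic density $\Im\Phi_\nu(t+\mathrm i0)/(\pi t)$ on an interval. □

**Lemma 5** (Phragmén–Lindelöf principle). *Let $g$ be bounded and harmonic on an open set $U\subset X$, and let $T\subset\mathbb R$ be finite and nonempty. Suppose that every sequence escaping $U$ with $\inf g>0$ has a subsequence along which $x_4$ tends to a point of $T\cup\{\infty\}$. Then $g\le0$.*

**Proof.** The function
$$b=\sum_{a\in T}\Re\Big\{\Big(\frac{x_4-a}{\mathrm i}\Big)^{1/2}+\Big(\frac{x_4-a}{\mathrm i}\Big)^{-1/2}\Big\}$$
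is positive and harmonic, and it tends to infinity along those subsequences. So $\{g-\delta b\ge\varepsilon\}$ is a compact subset of $U$ for all $\delta,\varepsilon>0$. No component of $U$ is compact, so this set is empty by the maximum principle. Let $\delta,\varepsilon\downarrow0$. □

**Lemma 6.** *Let $\Phi:\mathbb C^+\to\mathbb C^+$ be holomorphic. Suppose that it extends analytically across $(-\infty,0)$ and maps this half-line increasingly onto $(0,M)$, where $M<\infty$. Then $\Phi=\Phi_\nu$ for a measure $\nu$ on $(0,\infty)$ of mass $M$.*

**Proof.** By the characterization of Stieltjes functions [15, Chapter 7] and $\Phi(-\infty)=0$, we have $\Phi(x)=\int_{[0,\infty)}(t-x)^{-1}d\varrho(t)$ for a positive measure $\varrho$. Letting $x\uparrow0$ gives $\varrho(\{0\})=0$ and $\int t^{-1}d\varrho=M$. Take $d\nu=t^{-1}d\varrho$. □

The last lemma is a version of the perturbation theorem of Bercovici and Voiculescu [5].

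**Lemma 7.** *Let $0<b<1$ and $r>b^{-1/2}$. Let $y_k(w)=x_0(w)(1-bw)+e_k(w)$, where $e_k$ is holomorphic on $|w|<r$, real on the real axis, zero at $1$, and tends to zero uniformly. Then, for large $k$, $y_k=x_G$ on $(0,1)$ for some law $G$.*

**Proof.** We have
$$\Im y_k(w)=\Im w\,\Big\{|w|^{-2}-b+\frac{\Im e_k(w)}{\Im w}\Big\},$$
and the last quotient tends to zero in $C^1$ on compact sets. Fix a disc of radius between $b^{-1/2}$ and $r$. For large $k$, the expression in braces decreases along rays in this disc. It is therefore positive exactly on a star-shaped Jordan domain $\Omega_k$, which contains $[0,1]$.

The function $y_k$ maps $\Omega_k\cap\mathbb C^+$ properly into $\mathbb C^+$. Its degree is one, since large values are taken only near the simple pole at $0$. It also maps $(0,1)$ onto $(-\infty,0)$ with positive derivative. Apply Lemma 6 to its inverse. □
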